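\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=2.7cm]{geometry}
\usepackage[hidelinks]{hyperref}
\newtheorem{teo}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lema}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{Definition}{Definition}[section]
\newtheorem{Obs}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sa}{\mathsf{a}}
\newcommand{\sS}{\mathsf{S}}
\newcommand{\sF}{\mathsf{F}}
\newcommand{\sN}{\mathsf{N}}
\newcommand{\sT}{\mathsf{T}}
\newcommand{\sE}{\mathsf{E}}
\newcommand{\sM}{\mathsf{M}}

\begin{document}
\title{A universal leader: one localized force drives all small\\ three--dimensional Navier--Stokes flows exactly to rest}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the no--slip Navier--Stokes system in a smooth bounded domain, driven by a leader control supported in an arbitrary open set, a follower control and a disturbance. In dimension three, for every $T>0$ and $1\le q<4/3$, we construct a single leader control, arbitrarily small in $L^q(0,T;L^2)$, which brings every Leray--Hopf solution exactly to rest at time $T$. We assume that the initial energy is small, and that the follower and the disturbance are small in $L^2$ with the weight $e^{C/(T-t)^2}$. The leader acts in open loop and depends on none of these data. Without follower and disturbance, one small force on $(0,\infty)$ makes any two Leray--Hopf solutions, whatever their energy, coincide after a finite time. Both statements fail for small forces in $L^{4/3}_tL^2_x$, and in dimension two for all forces in $L^1_tL^2_x$.
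\end{abstract}

\noindent MSC 35Q30, 35Q93, 93B05, 91A65, 93C10

\section{\normalsize Introduction}

A controller is robust when it still does its job although part of the system is unknown. For fluids, Bewley, Temam and Ziane \cite{BTZ} expressed this requirement as a game between the controller and the worst disturbance. Hern\'andez--Santamar\'ia and de Teresa \cite{HT}, for the heat equation, and Montoya and de Teresa \cite{MT}, for the Navier--Stokes equations, placed a leader above this game. The leader moves first and has to bring the state exactly to zero. Here we ask whether it can do so knowing neither the initial state nor what the other two players will do.

Let $\Omega\subset\R^N$, $N\in\{2,3\}$, be a smooth bounded connected open set, and let $\omega,\mathcal O\subset\Omega$ be nonempty and open. With $Q=\Omega\times(0,T)$ and $\Sigma=\partial\Omega\times(0,T)$, the system of \cite{MT} is
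\begin{equation}\label{main}
\left\{\begin{array}{ll}
y_t-\Delta y+(y\cdot\nabla)y+\nabla\pi=h1_\omega+v\chi_{\mathcal O}+\psi&\text{in }Q,\\
\nabla\cdot y=0&\text{in }Q,\\
y=0&\text{on }\Sigma,\\
y(\cdot,0)=y_0&\text{in }\Omega.
\end{array}\right.
\end{equation}
Here $h$ is the leader, $v$ the follower, $\psi$ the disturbance and $\chi_{\mathcal O}$ a cutoff function of $\mathcal O$. In \cite{MT}, the pair $(\psi,v)$ is a saddle point of
\begin{equation}\label{Jr}
J_r(\psi,v;h)=\frac\mu2\iint_{\mathcal O_d\times(0,T)}|y-y_d|^2+\frac{\ell^2}2\iint_Q\chi_{\mathcal O}|v|^2-\frac{\gamma^2}2\iint_Q|\psi|^2 .
\end{equation}
Their theorem provides a leader such that $y(\cdot,T)=0$, when $y_0$ is small, $\ell$ and $\gamma$ are large, $\omega$ meets $\mathcal O_d$ but not $\mathcal O$, and $y_d$ decays fast as $t\to T$. This leader is computed from $y_0$ and $y_d$, and the final state is guaranteed only when the other players choose exactly the saddle point.

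The control also depends on the initial state in the exact controllability theorems without a hierarchy. This is so in the local result of Fern\'andez--Cara, Guerrero, Imanuvilov and Puel \cite{FGIP}, and in the recent solutions of the global problem of J.--L. Lions by Huang, Liu and Zhuo \cite{HLZ} and by Liao, L\"u, Wang and Zhang \cite{LLWZ}; see also \cite{HLZZ}. A feedback law can stop all small flows in finite time, as Xiang \cite{X} showed in dimension two, but it has to measure the state. Inputs that do not depend on the state appear in vibrational control \cite{M}, in ensemble control \cite{ABS}, and in the regularization of the Navier--Stokes equations by an added transport term \cite{FHLN}.

There is a classical obstruction to an exact result of this last kind. Two strong solutions with the same square integrable force cannot meet, by backward uniqueness \cite{BT}. However, the natural class of forces for Leray--Hopf solutions is the larger space $L^1_tL^2_x$, in which Albritton, Bru\'e and Colombo \cite{ABC} disproved \emph{forward} uniqueness. We show that in this class one force can send a whole ball of the energy space to a single point. We know of no earlier result in which one force steers an open set of initial velocities exactly to rest.

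We use the spaces
\[
H=\{w\in L^2(\Omega)^N:\ \nabla\cdot w=0,\ w\cdot n=0\text{ on }\partial\Omega\},\qquad V=H\cap H^1_0(\Omega)^N .
\]
The $L^2$ norm and scalar product in space are $\|\cdot\|$ and $(\cdot,\cdot)$, and $\|w\|_V=\|\nabla w\|$. We write $P$ for the Leray projector, $A$ for the Stokes operator and $Dw$ for the symmetric part of $\nabla w$.

A \emph{Leray--Hopf solution} is a weak solution in $C_w([0,T];H)\cap L^2(0,T;V)$ that satisfies the energy inequality starting from $s=0$ and from almost every $s$. We call these starting times \emph{admissible}. Such solutions exist for $y_0\in H$ and forces in $L^1_tL^2_x$. From an admissible time on, they coincide with any solution in $L^4_tV$ having the same data (weak--strong uniqueness, see \cite{S}).

\subsection{\normalsize The main problem}

\begin{Definition}
A control $h\in L^1(0,T;L^2(\omega)^N)$ is a \emph{universal leader} for a set of data $(y_0,v,\psi)$ if every Leray--Hopf solution of \eqref{main} with data in this set satisfies $y(\cdot,T)=0$.
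\end{Definition}

We consider two problems.
\begin{itemize}
\item[i)] \emph{First problem.} Find a universal leader for all small data, allowing a weight at $t=T$ on $v$ and $\psi$.
\item[ii)] \emph{Second problem.} Decide in which dimensions, and with which integrability in time, this can be done with a small control.
\end{itemize}

Our main result solves the first problem.

\begin{teo}\label{T1}
Let $N=3$ and $1\le q<4/3$. There is $C_0=C_0(\Omega,\omega,q)>0$ with the following property. For every $T>0$ and $\varepsilon>0$ there exist $\delta>0$ and a control $h\in C^\infty(\overline\Omega\times[0,T))^3$, supported in $\omega$, with
\[
\|h\|_{L^q(0,T;L^2(\omega)^3)}\le\varepsilon,
\]
which is a universal leader for all $y_0\in H$ and $v,\psi\in L^2(Q)^3$ such that
\begin{equation}\label{small}
\|y_0\|+\|\rho\,(v\chi_{\mathcal O}+\psi)\|_{L^2(Q)^3}\le\delta,\qquad \rho(t)=e^{C_0/(T-t)^2}.
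\end{equation}
All the corresponding Leray--Hopf solutions satisfy $\|y(t)\|\to0$ as $t\to T$.
\end{teo}

If the leader may wait, no smallness of $y_0$ is needed.

\begin{teo}\label{T2}
Let $N=3$, $1\le q<4/3$, $\varepsilon>0$ and $v=\psi=0$. There exist times $T_j\uparrow\infty$ and a control $h$, of norm at most $\varepsilon$ in both $L^1(0,\infty;L^2(\omega)^3)$ and $L^q(0,\infty;L^2(\omega)^3)$, such that for every $j\geq1$ all Leray--Hopf solutions on $(0,\infty)$ with $\|y_0\|\le j$ vanish at time $T_j$ and coincide on $[T_j,\infty)$.
\end{teo}

The next result shows that neither the dimension nor the range of $q$ can be improved.

\begin{teo}\label{T3}
Let $T>0$ and $v=\psi=0$. The map $y_0\mapsto y(\cdot,T)$ is well defined and injective
\begin{itemize}
\item[i)] on $H$, if $N=2$ and $h\in L^1(0,T;L^2(\omega)^2)$;
\item[ii)] on $\{\|y_0\|_V\le\varepsilon_0\}$, if $N=3$ and $\|h\|_{L^{4/3}(0,T;L^2(\omega)^3)}\le\varepsilon_0$, where $\varepsilon_0=\varepsilon_0(\Omega)>0$.
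\end{itemize}
\end{teo}

\begin{Obs}
The leader of Theorem \ref{T1} does not depend on $\mathcal O$, $\mathcal O_d$, $y_d$, $\mu$, $\ell$ or $\gamma$. It succeeds against every pair $(\psi,v)$ satisfying \eqref{small}, optimal or not. We do not claim that the unconstrained game \eqref{Jr} has a saddle point for this leader. Some weight in \eqref{small} is necessary: if $U\ne0$ is smooth, compactly supported and divergence free, then $y+\epsilon tU$ solves \eqref{main} with $\psi$ modified by $O(\epsilon)$ in $L^2(Q)^3$.
\end{Obs}

The effect is nonlinear, since for the Stokes system the difference of two solutions does not depend on $h$. We exploit it as follows. A \emph{test field} is a smooth, compactly supported, divergence free vector field, possibly depending on time. A test field $u$ supported in $\omega$ solves the Navier--Stokes system with the force
\[
h_u:=u_t-\Delta u+(u\cdot\nabla)u,
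\]
which is again supported in $\omega$. If $h=h_u$, then $w=y-u$ solves
\begin{equation}\label{weq}
w_t+Aw+L_uw=P\big(v\chi_{\mathcal O}+\psi-(w\cdot\nabla)w\big),
\end{equation}
where
\[
L_uw:=P\nabla\cdot(u\odot w),\qquad u\odot w:=u\otimes w+w\otimes u .
\]
We choose $u$ so that the stress $u\odot w$ imitates a feedback law. The proof has three steps.
\begin{itemize}
\item[a)] We build a tiny unstable flow, called a cell. It reads one component of $w$ at a point and emits a proportional stress, with a prescribed gain. It is cheap because $L^q_tL^2_x$ is supercritical when $q<4/3$.
\item[b)] Neighbouring cells communicate through the pressure. A chain of cells carries a reading to a distant point and leaves almost no trace on the way. Many chains together perform a prescribed feedback of finite rank.
\item[c)] This feedback cancels the low Stokes modes, and viscosity damps the others. We repeat the operation on intervals accumulating at $T$.
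\end{itemize}

Several ideas come from earlier work. Instability and supercritical scaling are combined in \cite{ABC}. The response of a forced small--scale flow to a uniform velocity by a stress is the anisotropic kinetic alpha effect of Frisch, She and Sulem \cite{FSS}. Commutators of fast motions are a standard tool of geometric control; see \cite{AS} for fluids. Step c) follows the strategy of Lebeau and Robbiano \cite{LR}, in the impulse feedback form used by Phung, Wang and Xu \cite{PWX} for the heat equation. Null control by a symmetric stress, chosen according to the initial state, appears in \cite[Lemma 2.1]{HLZZ}.

Section 2 constructs the cells. Section 3 treats the linear part of \eqref{weq}. The three theorems are proved in Section 4. Section 5 lists open problems, and the Appendix contains two auxiliary lemmas. From now on $N=3$, except in Theorem \ref{T3} i) and Lemma \ref{Lback}. Shrinking $\omega$, we assume that it is a ball with $\overline\omega\subset\Omega$.

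\section{\normalsize The amplification problem}

In this section the fluid fills $\R^3$. Let $H_0$ be the space of divergence free fields in $L^2(\R^3)^3$, and let $P$ be the projector onto it. For a symmetric matrix $\sN$ we put
\[
\sF(x)\sN:=-\nabla\big(\sN:\nabla^2E\big)(x),\qquad E(x)=\frac1{4\pi|x|}.
\]
The kernel $\sF$ is odd and homogeneous of degree $-4$. If $\sigma$ is a compactly supported field of symmetric matrices, then
\begin{equation}\label{far}
P\nabla\cdot\sigma=-\sF*\sigma\qquad\text{outside the support of }\sigma .
\end{equation}
For $\sigma\in L^2_{x,t}$, we denote by $Z\sigma$ the finite energy solution of
\begin{equation}\label{Zdef}
z_t-\Delta z+\nabla\pi=-\nabla\cdot\sigma,\qquad\nabla\cdot z=0,\qquad z(0)=0
\end{equation}
in $\R^3$. Later, $Z_\Omega\sigma$ will denote the solution in $\Omega$ with the no--slip condition.

\subsection{\normalsize A periodic flow with one dominant mode}

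We need an instability whose leading eigenvalue is real, simple and strictly dominant.

\begin{proposition}\label{Pamp}
There exist a test field $U_*$ on $\R^3\times(0,1)$, a number $\beta>4$ and nonzero $\phi,\tilde\phi\in H_0$ such that the map $\mathcal M:z(0)\mapsto z(1)$ of the equation $z_t-\Delta z+L_{U_*}z=0$ satisfies
\begin{equation}\label{dom}
\|\mathcal M^n-\beta^n(\cdot,\tilde\phi)\phi\|_{\mathcal L(H_0)}\le C(\beta/4)^n,\qquad n\ge0 .
\end{equation}
\end{proposition}

\begin{proof}
For a test field $U$ independent of time, the usual energy estimates show that $L_U$ generates a strongly continuous group on $H_0\cap H^k$, for every integer $k\ge0$. Let $\mathcal G$ be the closure, in the norm of $\mathcal L(H_0)$, of the set of finite products of operators $e^{L_U}$. It is stable under multiplication.

\emph{Step 1: commutators.} Let $U,U'$ have disjoint supports. By \eqref{far}, $L_UL_{U'}$ and $L_{U'}L_U$ are bounded from $H^{-k}$ to $H^k$ for every $k$. Hence $K=[L_U,L_{U'}]$, $[L_U,K]$ and $[L_{U'},K]$ are bounded on $H_0$. Differentiating on smooth fields, we obtain
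\[
e^{sL_U}L_{U'}e^{-sL_U}=L_{U'}+K_s,\qquad K_s=sK+O(s^2),\qquad e^{sL_{U'}}Ke^{-sL_{U'}}=K+O(s),
\]
with errors in operator norm. Duhamel's formula now gives
\[
e^{sL_U}e^{sL_{U'}}e^{-sL_U}e^{-sL_{U'}}=I+\int_0^se^{t(L_{U'}+K_s)}K_se^{-tL_{U'}}\,dt=I+s^2K+O(s^3).
\]
Take $s=j^{-1/2}$, raise to the power $j$ and let $j\to\infty$. This shows that $e^K\in\mathcal G$. By the Lie product formula, $e^K\in\mathcal G$ for every real linear combination $K$ of such commutators.

\emph{Step 2: a cycle of four wave packets.} The vectors
\[
n_1=(1,0,2),\quad n_2=(0,1,-2),\quad n_3=(-1,0,2),\quad n_4=(0,-1,-2)
\]
have sum zero. Put $X_i=n_1+\dots+n_i$, with indices modulo $4$; these four points are distinct. Let $d_i=\mathbf e_1$ for odd $i$ and $d_i=\mathbf e_2$ for even $i$. For $a,b\in\{1,2\}$ we have
\[
\partial_3\partial_a\partial_bE(x)=\frac{3x_3}{4\pi|x|^5}\Big(\delta_{ab}-\frac{5x_ax_b}{|x|^2}\Big).
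\]
Since $|n_i|^2=5$, the upper left $2\times2$ block of $\partial_3\nabla^2E(n_i)$ equals
\begin{equation}\label{block}
c_i\,(I-d_i\otimes d_i),\qquad c_i\ne0 .
\end{equation}
Fix $\chi\in C_c^\infty(\R^3)$ with $\int\chi^2=2$. For large $k$ define the test fields
\begin{align*}
C_i&=k^{-1}\nabla\times\big(\chi\sin(kx_3)\,d_i\times\mathbf e_3\big)=\chi\cos(kx_3)\,d_i+O(k^{-1}),\\
S_i&=-k^{-1}\nabla\times\big(\chi\cos(kx_3)\,d_i\times\mathbf e_3\big)=\chi\sin(kx_3)\,d_i+O(k^{-1}).
\end{align*}
For large $l$, the fields $f_i=C_i(\cdot-lX_i)/\|C_i\|$ are orthonormal.

Take $U=S_i(\cdot-lX_i)$ and $U'=C_{i-1}(\cdot-lX_{i-1})$, and put $\sM_j=\partial_j\nabla^2E(n_i)$. By \eqref{far}, on the support of $U$ the field $l^4L_{U'}w$ is within $O(l^{-1})\|w\|$, in $C^1$, of the constant vector with components $2(w,\sM_jU')$. Moreover $L_Ue=(e\cdot\nabla)U$ for a constant vector $e$. Exchanging $U$ and $U'$ and using that $\sF$ is odd, we find, for fixed $k$,
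\[
l^4[L_U,L_{U'}]=2\sum_{j=1}^3\Big((\cdot,P\sM_jU')\,\partial_jU+(\cdot,P\sM_jU)\,\partial_jU'\Big)+O(l^{-1}).
\]
As $k\to\infty$, the terms with $j=1,2$ stay bounded. The packets $\chi\cos(kx_3)\mathbf e_3$ and $\chi\sin(kx_3)\mathbf e_3$ are gradients up to $O(k^{-1})$. Hence \eqref{block} gives, in $L^2$,
\[
P\sM_3U'=c_iU'+O(k^{-1}),\qquad P\sM_3U=O(k^{-1}),\qquad k^{-1}\partial_3U=C_i(\cdot-lX_i)+O(k^{-1}).
\]
Also $\|C_i\|\to1$. Choosing first $k$ and then $l$ large, we make $l^4[L_U,L_{U'}]/(2kc_i)$ as close as we wish to $(\cdot,f_{i-1})f_i$ in operator norm.

The operator $\mathcal C=\sum_{i=1}^4(\cdot,f_{i-1})f_i$ is normal, has norm one and has spectrum $\{0,\pm1,\pm\mathrm i\}$. Its eigenvalue $1$ is simple. If $\Pi$ is the corresponding orthogonal projector, then $\|e^{-5}e^{5\mathcal C}-\Pi\|=e^{-5}<1/100$. By Step 1, for suitable $k$ and $l$ there is a finite product $G$ of operators $e^{L_U}$ such that
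\[
\|e^{-5}G-\Pi\|<1/100 .
\]

\emph{Step 3: viscosity.} Since $\Pi$ has rank one, $\|e^{-5}Ge^{\theta\Delta}-\Pi\|<1/50$ for some $\theta>0$. Let $\vartheta\in C_c^\infty(0,1)$ have integral one, and let $u=-\tau^{-1}\vartheta(t/\tau)U$. The propagator of $z_t-\Delta z+L_uz=0$ over $(0,\tau)$ is bounded on each $H^k$, uniformly in $\tau$. By Duhamel's formula, it differs from $e^{L_U}$ by $O(\tau)$ as an operator from $H^{k+2}$ to $H^k$.

Take $u=0$ during a time $\theta$, followed by one such pulse for each factor of $G$. The resulting propagator $\mathcal M$ tends to $Ge^{\theta\Delta}$ in $\mathcal L(H_0)$ as $\tau\to0$. We may therefore assume that $\|e^{-5}\mathcal M-\Pi\|<1/20$.

The spectrum of $e^{-5}\mathcal M$ then lies within $1/20$ of $\{0,1\}$, and the Riesz projector of the part near $1$ has rank one. As $\mathcal M$ is real, it has a real, algebraically simple eigenvalue $\beta\ge\frac{19}{20}e^5$. The rest of its spectrum has modulus at most $\beta/19$. This proves \eqref{dom}. A parabolic rescaling makes the total duration equal to one.
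\end{proof}

\subsection{\normalsize Cells}

\begin{lema}\label{Lcell}
There exist a vector $\sa\ne0$, a symmetric matrix $\sS$ that is not a multiple of the identity, and constants $C_*,C$ with the following property. Let $n\ge1$ be an integer, $g\in\R\setminus\{0\}$, $R\in SO(3)$, $x_0\in\R^3$ and $t_0\ge0$, and put $r=(|g|\beta^{-n})^{1/4}$. There is a test field $u$ supported in $B\times I$, where $B=B(x_0,C_*r)$ and $I=(t_0,t_0+(n+2)r^2)$, such that
\begin{equation}\label{size}
|u|+r|\nabla u|+r^2|h_u|\le Cr^{-1}.
\end{equation}
Set $[f]=r^{-3/2}\sup_{t\in I}\|f(t)\|_{L^2(B)}$. If $\sigma\in L^2$ satisfies $\sigma=u\odot(f+Z\sigma)$, then
\begin{equation}\label{cell1}
\|\sigma\|_{L^1}\le C|g|\,[f],\qquad\|\sigma\|_{L^2}\le Cr^{3/2}\beta^n[f],
\end{equation}
and, for every constant vector $e$,
\begin{equation}\label{cell2}
\Big|\iint\sigma\,dxdt-g\,(R\sa\cdot e)\,R\sS R^T\Big|\le C|g|\big([f-e]+4^{-n}|e|\big).
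\end{equation}
\end{lema}

We call $u$ a \emph{cell} with centre $x_0$, orientation $R$ and gain $g$. We call $f$ its \emph{incident field}.

\begin{proof}
We first take $r=1$, $g=\beta^n$, $R=I$ and $(x_0,t_0)=(0,0)$. Let $U_-,U_+$ be test fields on $\R^3\times(0,1)$, to be chosen independently of $n$. The field $u$ consists of $U_-$, then $n$ consecutive copies of $U_*$, then $U_+$. Thus \eqref{size} holds. The field $z=Z\sigma$ solves
\[
z_t-\Delta z+L_uz=-P\nabla\cdot(u\odot f),\qquad z(0)=0 .
\]
Put $z_j=z(j+1)$. The energy estimate on each unit interval gives $\|z_0\|\le C[f]$ and
\[
z_j=\mathcal Mz_{j-1}+b_j,\qquad\|b_j\|\le C[f],\qquad1\le j\le n .
\]
By \eqref{dom}, $\|z(t)\|+\|\sigma(t)\|\le C\beta^t[f]$ on $I$. This proves \eqref{cell1}.

By linearity and \eqref{cell1}, it suffices to prove \eqref{cell2} for $f=e$. Then $z_0=z_0(e)$ and $b_j=b(e)$ are linear in $e$, and $b$ does not depend on $j$. From \eqref{dom},
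\[
z_j=\beta^j(\sa\cdot e)\phi+O\big((\beta/4)^j|e|\big),\qquad\sa\cdot e:=\Big(z_0(e)+\frac{b(e)}{\beta-1},\tilde\phi\Big).
\]
The integral of $\sigma$ over the $j$th copy of $U_*$ is $\mathcal B_*z_{j-1}+O(|e|)$. Its integral over the last interval is $\mathcal B_+z_n+O(|e|)$. Here $\mathcal B_*$ and $\mathcal B_+$ are bounded linear maps from $H_0$ to the symmetric matrices, determined by $U_*$ and $U_+$. Summing, we obtain \eqref{cell2} with
\[
\sS=(\beta-1)^{-1}\mathcal B_*\phi+\mathcal B_+\phi .
\]

We now choose $U_\pm=\epsilon_\pm W_\pm$. The vector $\sa$ does not depend on $U_+$, and $\sS$ does not depend on $U_-$. For a traceless symmetric matrix $\sN$,
\[
\frac{d(\sa\cdot\mathbf e_1)}{d\epsilon_-}\Big|_{\epsilon_-=0}=\int_0^1\big(W_-,\partial_1e^{(1-t)\Delta}\tilde\phi\big)dt,\qquad
\frac{d(\sS:\sN)}{d\epsilon_+}\Big|_{\epsilon_+=0}=2\int_0^1\big(W_+,e^{t\Delta}P(\sN\phi)\big)dt .
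\]
The first integral is nonzero for a suitable $W_-$, because $\tilde\phi\ne0$. Where $\hat\phi(\xi)\ne0$, the vectors $\sN\hat\phi(\xi)$ span $\mathbb C^3$ as $\sN$ varies. So $P(\sN\phi)\ne0$ for some $\sN$, and the second integral is nonzero for a suitable $W_+$. We can thus fix $\epsilon_\pm$ so that $\sa\ne0$ and $\sS:\sN\ne0$.

In the general case, put $\tilde R=\operatorname{sgn}(g)R$ and use the field
\[
r^{-1}\tilde R\,u\big(\tilde R^T(x-x_0)/r,\ (t-t_0)/r^2\big).
\]
Transform $f$ and $z$ in the same way, but without the factor $r^{-1}$. The equation is preserved. The $L^1$ and $L^2$ norms of $\sigma$ are multiplied by $r^4$ and $r^{3/2}$, and $(\sa,\sS)$ becomes $(\tilde R\sa,R\sS R^T)$. Since $r^4\beta^n=|g|$, the lemma follows.
\end{proof}

\section{\normalsize Controllability}

We return to $\Omega$ and fix $q\in[1,4/3)$. Constants may depend on $\Omega$, $\omega$ and $q$. We measure the cost of a test field by
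\[
\mathcal E(u):=\sup_t\|u(t)\|^2+\int\|h_u(t)\|^q\,dt .
\]
Our aim is a cheap $u$ for which the linear part of \eqref{weq} is a strong contraction.

\subsection{\normalsize A spectral inequality}

Let $E_\lambda$ be the span of the eigenfunctions of $A$ with eigenvalue at most $\lambda$. For an observation of the velocity, Chaves--Silva and Lebeau \cite{CL} proved the next inequality without the logarithm. Cells act through a stress, so we also need to observe $Dw$. As in \cite{G,CL,MT}, we remove the pressure by taking the curl.

\begin{lema}\label{Lspec}
Let $B$ be a ball with $\overline B\subset\Omega$. There is $C>0$ such that, for large $\lambda$ and all $w\in E_\lambda$,
\[
\|w\|\le e^{C\sqrt\lambda\log\lambda}\min\big\{\|w\|_{L^2(B)},\ \|Dw\|_{L^2(B)}\big\}.
\]
\end{lema}

\begin{proof}
The field $\zeta(s)=\nabla\times\cosh(s\sqrt A)w$ is harmonic in $(x,s)\in\Omega\times\R$ and even in $s$. On $D(A)$ we have $\|\nabla\times z\|=\|A^{1/2}z\|$ and $\|z\|_{H^2}\le C\|Az\|$. Hence, for $|s|\le3$,
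\begin{equation}\label{bern}
\|\nabla_{x,s}\zeta(s)\|\le C\sqrt\lambda\,\|\zeta(s)\|,\qquad\|\zeta(0)\|\le\|\zeta(s)\|\le e^{3\sqrt\lambda}\|\zeta(0)\| .
\end{equation}
Let $x_0$ be the centre of $B$, and let $\mathcal B\subset\R^4$ be a small ball centred at $(x_0,0)$. The local H\"older stability of the Cauchy problem for harmonic functions \cite{LR,ARRV} gives $\vartheta\in(0,1)$ such that
\begin{equation}\label{cauchy}
\|\zeta\|_{H^1(\mathcal B)}\le C\|\zeta\|_{H^1(B\times(-1,1))}^{1-\vartheta}\|\zeta(0)\|_{H^1(B)}^{\vartheta}.
\end{equation}

By \cite{FI}, there is a smooth $\eta_0:\overline\Omega\to[0,1]$, positive in $\Omega$ and zero on $\partial\Omega$, all of whose critical points $x$ satisfy $(x,0)\in\mathcal B$. Put $\varphi=e^{\alpha(\eta_0(x)-s^2)}$, with $\alpha$ large and fixed. We apply the interior Carleman estimate for the Laplacian \cite{LL} away from the critical points of $\varphi$, using a cutoff in $\mathcal B$. For large $\xi$ and $Y\in C_c^\infty(\Omega\times(-3,3))$, this gives
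\begin{equation}\label{carl}
\|e^{\xi\varphi}Y\|_{L^2}\le C\|e^{\xi\varphi}\Delta_{x,s}Y\|_{L^2}+e^{C\xi}\|Y\|_{H^1(\mathcal B)}.
\end{equation}

Let $d=c\lambda^{-1/2}$ with $c$ small. The trace inequality on the level sets of $\eta_0$ and \eqref{bern} give
\begin{equation}\label{collar}
\|\zeta(s)\|^2_{L^2(\{\eta_0<2d\})}\le Cd\,\|\zeta(s)\|\,\|\zeta(s)\|_{H^1}\le\tfrac12\|\zeta(s)\|^2 .
\end{equation}
We use \eqref{carl} with $Y=\chi_1(\eta_0/d)\chi_2(s)\zeta$ and $\xi=C_1\sqrt\lambda\log\lambda$. Here $\chi_1$ vanishes near $0$ and equals one on $[1,\infty)$, and $\chi_2\in C_c^\infty(-3,3)$ equals one on $[-2,2]$.

For each $s$, the terms of $\Delta_{x,s}Y$ with derivatives of $\chi_1$ are supported in $\{\eta_0\le d\}$ and have norm at most $C\lambda|\chi_2(s)|\,\|\zeta(s)\|$. On $\{\eta_0\ge2d\}$ the weight is larger by a factor of at least $e^{c'\xi d}$. By \eqref{collar}, these terms are absorbed by the left--hand side if $C_1$ is large.

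The terms with derivatives of $\chi_2$ contribute at most $C\exp(\xi e^{-3\alpha}+4\sqrt\lambda)\|\zeta(0)\|$. The left--hand side is at least $c\exp(\xi e^{-\alpha})\|\zeta(0)\|$, so they are absorbed too.

Thus $\|\zeta(0)\|\le e^{C\xi}\|\zeta\|_{H^1(\mathcal B)}$. Together with \eqref{bern} and \eqref{cauchy}, this yields
\[
\|\nabla\times w\|\le e^{C\xi}\|\nabla\times w\|_{H^1(B)}.
\]
We apply this to $Aw$, whose curl is $-2\nabla\times(\nabla\cdot Dw)$, and obtain
\[
\|w\|\le e^{C\xi}\|Dw\|_{H^3(B)}\le Ce^{C\xi}\|w\|_{H^4(B)}.
\]
Interpolation on $B$ and the bound $\|w\|_{H^8}\le C\lambda^4\|w\|$ finish the proof.
\end{proof}

\subsection{\normalsize Chains of cells}

The function $\sS:\nabla^2E$ is not identically zero and decays at infinity. Hence $\sa\cdot\sF(\nu)\sS$ is a nonzero odd function of $\nu$, and it is positive at some unit vector $\nu_0$. By continuity, we can fix a neighbourhood $\mathcal R$ of the identity in $SO(3)$ and two small balls $B_1,B_2$, with disjoint closures contained in $\omega$, such that
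\begin{equation}\label{pos}
R'\sa\cdot\sF\Big(\frac{x'-x}{|x'-x|}\Big)\big(R\sS R^T\big)\ge c_0>0\qquad\text{for }R,R'\in\mathcal R,\ x\in B_1,\ x'\in B_2 .
\end{equation}

The next proposition turns readings in $B_1$ into stresses in $B_2$. It is essential that all its bounds are polynomial in $\Lambda$.

\begin{proposition}\label{Pchain}
There is $p_1>0$ such that the following holds for every large integer $\Lambda$. For $1\le m\le M$, with $M\le\Lambda$, let
\[
x_m\in B_1,\qquad x_m'\in B_2,\qquad R_m,R_m'\in\mathcal R,\qquad\Lambda^{-1}\le|\kappa_m|\le\Lambda .
\]
Assume that the segments $[x_m,x'_m]$ are at distance at least $\Lambda^{-1}$ from one another. Then there is a test field $u$ on $\omega\times(0,\Lambda^{-1})$, with
\begin{equation}\label{costchain}
\mathcal E(u)\le\Lambda^{-1},\qquad|u|+|\nabla u|\le\Lambda^{p_1},
\end{equation}
such that every solution $\sigma\in L^2$ of $\sigma=u\odot(f+Z_\Omega\sigma)$ satisfies
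\begin{equation}\label{rough}
\|\sigma\|_{L^2}\le\Lambda^{p_1}\sup_t\|f(t)\| .
\end{equation}
If moreover $f$ and a matrix field $\Psi$ are of class $C^1$ on $\overline\omega\times[0,\Lambda^{-1}]$, then
\begin{equation}\label{smooth}
\Big|\iint\sigma:\Psi-\sum_{m=1}^M\kappa_m\big(R_m\sa\cdot f(x_m,0)\big)\big(R'_m\sS R_m'^{\,T}:\Psi(x'_m,0)\big)\Big|\le\Lambda^{-1}\|f\|_{C^1}\|\Psi\|_{C^1}.
\end{equation}
\end{proposition}

\begin{proof}
\emph{Step 1: construction.} Put $J=\Lambda^9$ and $\eta=1/J$. We describe the $m$th chain and mostly omit the index $m$. Place cells at the points
\[
X_i=x_m+i\eta\,(x'_m-x_m),\qquad0\le i\le J .
\]
The first has orientation $R_m$, the last has orientation $R'_m$, and the others have the identity as orientation. Write $\sa_i$ and $\sS_i$ for $R\sa$ and $R\sS R^T$, where $R$ is the orientation of cell $i$. By \eqref{pos} and homogeneity,
\begin{equation}\label{Xi}
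\Xi_{ij}:=\sa_i\cdot\sF(X_i-X_j)\sS_j\asymp\big((i-j)\eta\big)^{-4}\quad(j<i),\qquad\Xi_i:=\sum_{j<i}\Xi_{ij}\asymp\eta^{-4}.
\end{equation}
In particular these numbers are positive. We choose the gains
\[
g_0=\eta^2,\qquad g_i=\Xi_i^{-1}\quad(0<i<J),\qquad g_J=\kappa_m\eta^{-2}\,\Xi_J^{-1}.
\]
They satisfy $c\eta^4\le|g_i|\le1$.

Fix $p_0\ge10$ with $p_0(2-3q/2)\ge4$. This is where $q<4/3$ is used. All cells have the same $n$, the least integer such that $\beta^{-n/4}\le\eta^{p_0}$ and $4^{-n}\le\eta^{10}$. Then $n\le C\log\Lambda$ and $\beta^n\le\Lambda^C$, and the scale $r$ of each cell satisfies $\Lambda^{-C}\le r\le\eta^{p_0}$.

The cells operate on consecutive disjoint time intervals, starting at $t=0$. In a first phase we run the cells $0,\dots,J-1$ of each chain, in this order. In a second phase we run the $M$ last cells. Let $u$ be the sum of all the cells. There are at most $\eta^{-2}$ of them, so the total duration is at most $\eta^{10}$. By \eqref{size},
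\[
\mathcal E(u)\le C\eta^{p_0}+C\eta^{-2}\,n\,\eta^{p_0(2-3q/2)}\le\eta .
\]
This and \eqref{size} give \eqref{costchain}.

\emph{Step 2: incident fields in the first phase.} Let $\sigma_i$ be the part of $\sigma$ carried by cell $i$, and put
\[
\sT_i=\iint\sigma_i,\qquad e_i=\sum_{j<i}\sF(X_i-X_j)\sT_j,\qquad e_0=0 .
\]
Let $F$ be the maximum of $[f]$ over all cells. Let $Y$ be the maximum of $\|\sigma_i\|_{L^1}$ over all cells of the first phase, in all chains.

Lemma \ref{Lcell} applies to cell $i$ with the incident field
\[
f_i=f+(Z_\Omega-Z)\sigma+Z(\sigma-\sigma_i).
\]
Cells that operate later do not contribute to it. Lemma \ref{Lstokes} controls the contributions of the others.
\begin{itemize}
\item The wall term $(Z_\Omega-Z)\sigma$ is $O(\Lambda\eta^{-1}Y)$.
\item The cells of the other chains are at distance at least $\Lambda^{-1}$ and number at most $\Lambda\eta^{-1}$. They contribute $O(\Lambda^5\eta^{-1}Y)$.
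\item The earlier cells of the same chain contribute $e_i+O(\eta^4Y)$.
\end{itemize}
Therefore, for $0\le i<J$,
\begin{equation}\label{inc}
[f_i-e_i]\le CF_1,\qquad F_1:=F+\Lambda^5\eta^{-1}Y .
\end{equation}
In addition, for $1\le i\le J$,
\begin{equation}\label{ei}
|e_i|\le C\eta^{-4}\max_{j<i}|\sT_j|\le C\eta^{-4}Y .
\end{equation}

\emph{Step 3: stability along a chain.} Let $s_0$ be any real number, and put $s_i=\sa_i\cdot e_i/\Xi_i$ for $1\le i\le J$. Define $\sE_i=\sT_i-s_i\sS_i$ for $0\le i<J$. From \eqref{cell2}, \eqref{inc} and \eqref{ei},
\[
|\sE_i|\le C\eta^4F_1\qquad(0<i<J).
\]
By the definition of $e_i$,
\[
s_i=\sum_{j<i}\frac{\Xi_{ij}}{\Xi_i}\,s_j+O\Big(\sum_{j<i}(i-j)^{-4}|\sE_j|\Big),\qquad1\le i\le J .
\]
The first sum is a convex combination, by \eqref{Xi}. So at step $i$ the quantity $\max_{j\le i}|s_j-s_0|$ increases by at most the error term. Summing over $i$, we get
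\begin{equation}\label{stab}
\max_{i\le J}|s_i-s_0|\le C\sum_{j<J}|\sE_j|\le C\big(|\sE_0|+\eta^3F_1\big).
\end{equation}

\emph{Step 4: proof of \eqref{rough}.} Take $s_0=0$. By \eqref{cell1} and \eqref{inc},
\[
|\sE_0|\le\|\sigma_0\|_{L^1}\le C\eta^2F_1 .
\]
Then \eqref{stab} gives $|\sT_i|\le C\eta^2F_1$ for $i<J$. Using \eqref{cell1}, \eqref{inc} and the first inequality in \eqref{ei}, we obtain $Y\le C\eta^2F_1=C\eta^2F+C\Lambda^5\eta Y$. Since $\eta=\Lambda^{-9}$,
\begin{equation}\label{Y}
Y\le C\eta^2F,\qquad F_1\le CF,\qquad|e_i|\le C\eta^{-2}F\quad(i\le J).
\end{equation}

Let $Y'$ be the maximum of $\|\sigma_J\|_{L^1}$ over the chains. The argument of Step 2 gives
\[
[f_J-e_J]\le C(F+\Lambda^5Y').
\]
As $|g_J|\le C\Lambda\eta^2$, estimate \eqref{cell1} yields $Y'\le C\Lambda F+C\Lambda^6\eta^2Y'$. Hence
\begin{equation}\label{Yp}
Y'\le C\Lambda F,\qquad[f_J-e_J]\le C\Lambda^6F .
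\end{equation}
Thus $[f_i]\le C\eta^{-2}F$ for every cell. Since $F\le\Lambda^C\sup_t\|f(t)\|$, the second estimate in \eqref{cell1} proves \eqref{rough}.

\emph{Step 5: proof of \eqref{smooth}.} Assume that $\|f\|_{C^1}=\|\Psi\|_{C^1}=1$, so that $F\le C$. This time take $s_0=\eta^2\,\sa_0\cdot f(x_m,0)$. Step 2 and \eqref{Y} show that
\[
[f_0-f(x_m,0)]\le C\Lambda^5\eta .
\]
By \eqref{cell2}, $|\sE_0|\le C\Lambda^5\eta^3$. Then \eqref{stab} gives $|s_J-s_0|\le C\Lambda^5\eta^3$. We apply \eqref{cell2} to the last cell and use \eqref{Y} and \eqref{Yp}:
\[
\sT_J=\kappa_m\eta^{-2}s_J\,\sS_J+O(\Lambda^7\eta^2)=\kappa_m\big(\sa_0\cdot f(x_m,0)\big)\sS_J+O(\Lambda^6\eta).
\]
On the support of this cell, $\Psi=\Psi(x'_m,0)+O(\eta^{10})$. All the cells of the first phase together contribute at most $C\Lambda\eta^{-1}Y\le C\Lambda\eta$ to $\iint\sigma:\Psi$. The left--hand side of \eqref{smooth} is therefore at most $C\Lambda^7\eta=C\Lambda^{-2}\le\Lambda^{-1}$.
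\end{proof}

\subsection{\normalsize Contraction for the linear system}

On a time interval $I$, put $\|w\|_W=\|w\|_{L^\infty(I;V)}+\|Aw\|_{L^2(I;H)}$.

\begin{proposition}\label{Plin}
There is $p\ge1$ such that the following holds for all small $\tau>0$, with $\Gamma=e^{1/\tau^2}$. There is a test field $u$ on $\omega\times(0,2\tau)$ with $\mathcal E(u)\le\Gamma^{-1}$ such that, for all $w_0\in V$ and $G\in L^2(\Omega\times(0,2\tau))^3$, the solution of
\[
w_t+Aw+L_uw=PG,\qquad w(0)=w_0
\]
satisfies
\begin{align}
\|w\|_W&\le\Gamma^p\big(\|w_0\|_V+\|G\|_{L^2}\big),\label{lin1}\\
\|w(2\tau)\|_V&\le\Gamma^{-1}\|w_0\|_V+\Gamma^p\|G\|_{L^2}.\label{lin2}
\end{align}
\end{proposition}

\begin{proof}
Put $\lambda=2\tau^{-3}$, so that $e^{-\lambda\tau}=\Gamma^{-2}$. As $\tau\to0$, the constant in Lemma \ref{Lspec}, the dimension of $E_\lambda$ and every fixed power of $\tau^{-1}$ are bounded by $\Gamma^{o(1)}$.

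\emph{Step 1: the feedback.} Let $(w_j)$ be an orthonormal basis of $E_\lambda$. Fix nonnegative functions $\chi_i\in C_c^\infty(B_i)$, $i=1,2$, each equal to one on some ball. By Lemma \ref{Lspec}, the Gram matrices
\[
\Big(\int\chi_1\,w_i\cdot w_j\Big)_{i,j},\qquad\Big(\int\chi_2\,Dw_i:Dw_j\Big)_{i,j}
\]
have inverses bounded by $\Gamma^{o(1)}$. Hence there are vector fields $a_j\in\chi_1E_\lambda$ and traceless symmetric matrix fields $\Theta_j\in\chi_2DE_\lambda$, bounded by $\Gamma^{o(1)}$ in $C^1$, such that
\[
\int a_j\cdot w_i=\int\Theta_j:Dw_i=\delta_{ij}.
\]
The bilinear form
\[
\mathcal K(f,\varphi)=\sum_j\Big(\int_{B_1}a_j\cdot f\Big)\Big(\int_{B_2}\Theta_j:D\varphi\Big)
\]
coincides with $(f,\varphi)$ on $E_\lambda\times E_\lambda$.

\emph{Step 2: discretization.} The vectors $R\sa$, $R\in\mathcal R$, span $\R^3$. The traceless parts of the matrices $R\sS R^T$, $R\in\mathcal R$, span the traceless symmetric matrices. Indeed, a linear form vanishing on one of these families vanishes for all $R\in SO(3)$ by analyticity, and both representations are irreducible.

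We expand $a_j$ and $\Theta_j$ in fixed bases taken from these families, and replace the integrals by Riemann sums of mesh $\Gamma^{-2}$. For divergence free $\varphi$, this gives
\begin{equation}\label{quad}
\Big|\mathcal K(f,\varphi)+\sum_{m=1}^M\kappa_m\big(R_m\sa\cdot f(x_m)\big)\big(R'_m\sS R_m'^{\,T}:D\varphi(x'_m)\big)\Big|\le\Gamma^{-2+o(1)}\|f\|_{C^1}\|\varphi\|_{C^2},
\end{equation}
where $M\le C\Gamma^{12}$ and $\sum|\kappa_m|\le\Gamma^{o(1)}$. This estimate remains true if we discard the terms with $|\kappa_m|<\Gamma^{-15}$. It also remains true if we translate each segment $[x_m,x'_m]$ by at most $\Gamma^{-2}$; the endpoints then stay in $B_1$ and $B_2$.

We choose these translations one at a time, so that the segments are at mutual distance at least $\Gamma^{-15}$. The translations forbidden by one earlier segment lie within $\Gamma^{-15}$ of a plane. In the ball of radius $\Gamma^{-2}$, the total forbidden volume is thus at most $CM\Gamma^{-19}\le C\Gamma^{-7}$. This is less than the volume of the ball, so the choice is possible.

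Let $u$ be given by Proposition \ref{Pchain} with $\Lambda=\lceil\Gamma^{15}\rceil$, shifted in time so as to start at $\tau$. It is supported in $\omega\times(\tau,3\tau/2)$, and $\mathcal E(u)\le\Gamma^{-1}$.

\emph{Step 3: the estimates.} Let $f$ solve $f_t+Af=PG$ with $f(0)=w_0$, and put $\sigma=u\odot w$. Then $w=f+Z_\Omega\sigma$, so Proposition \ref{Pchain} applies. By \eqref{rough} and the energy estimate for the Stokes system,
\[
\|w\|_{L^2(0,2\tau;V)}\le C\Lambda^{p_1}\big(\|w_0\|_V+\|G\|_{L^2}\big).
\]
By \eqref{costchain}, $\|L_uw\|\le C\Lambda^{p_1}\|w\|_V$. The $L^2$ regularity estimate for the Stokes system gives \eqref{lin1}.

By linearity, it remains to prove \eqref{lin2} when $G=0$ and $\|w_0\|_V=1$. Take $\varphi_0\in D(A)$ with $\|\varphi_0\|=1$, and put $\varphi(t)=A^{1/2}e^{-(2\tau-t)A}\varphi_0$. Then
\[
\big(A^{1/2}w(2\tau),\varphi_0\big)=\big(f(\tau),\varphi(\tau)\big)+\iint\sigma:D\varphi .
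\]
On $\overline\Omega\times[\tau,3\tau/2]$, the fields $f$ and $\varphi$ are bounded in $C^2$ by $\Gamma^{o(1)}$. The components of $f(\tau)$ and $\varphi(\tau)$ orthogonal to $E_\lambda$ are bounded in $V$ by $\Gamma^{-2+o(1)}$. Consequently
\[
\big|\big(f(\tau),\varphi(\tau)\big)-\mathcal K\big(f(\tau),\varphi(\tau)\big)\big|\le\Gamma^{-2+o(1)}.
\]
On the other hand, \eqref{smooth} and \eqref{quad} give
\[
\Big|\iint\sigma:D\varphi+\mathcal K\big(f(\tau),\varphi(\tau)\big)\Big|\le\Gamma^{-2+o(1)}.
\]
Hence $\|w(2\tau)\|_V\le\Gamma^{-2+o(1)}\le\Gamma^{-1}$ for small $\tau$.
\end{proof}

\section{\normalsize Proof of the main results}

\begin{proof}[Proof of Theorem \ref{T1}]
\emph{The leader.} Let $p$ be as in Proposition \ref{Plin}, and put
\[
b=\Big(1+\frac1{8p}\Big)^{-1/2},\qquad C_0=\frac{24p}{(1-b)^2}.
\]
For small $\tau_0>0$ and $k\ge0$, define
\[
\tau_k=b^k\tau_0,\qquad\Gamma_k=e^{1/\tau_k^2},\qquad t_k=T-\frac{2\tau_k}{1-b}.
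\]
Then
\[
t_{k+1}-t_k=2\tau_k,\qquad\Gamma_{k+1}^{4p}=\Gamma_k^{4p+1/2},\qquad\rho\ge\Gamma_k^{6p}\ \text{ on }[t_k,T).
\]
Let $u=0$ on $[0,t_0]$. On $[t_k,t_{k+1}]$, let $u$ be the field of Proposition \ref{Plin} for $\tau=\tau_k$, shifted in time. We take $h=h_u$.

This control is smooth for $t<T$, is supported in $\omega$, and satisfies $\int_0^T\|h\|^q\,dt\le\sum_k\Gamma_k^{-1}$. Moreover $\|u(t)\|\to0$ as $t\to T$. We take $\tau_0$ so small that $t_0\ge T/2$, that $\sum_k\Gamma_k^{-1}\le\varepsilon^q$, and that the constants in the next paragraph are absorbed.

\emph{The iteration.} Put $G=v\chi_{\mathcal O}+\psi$ and assume \eqref{small} with $\delta\le1$. Then $\|G\|_{L^2(\Omega\times(t_k,T))}\le\Gamma_k^{-6p}$. Suppose that
\begin{equation}\label{ind}
\|w(t_k)\|_V\le\Gamma_k^{-4p}.
\end{equation}
Since $H^2\subset L^\infty$, we have $\|(w\cdot\nabla)w'\|_{L^2_{x,t}}\le C\|w\|_W\|w'\|_W$. Consider the map that sends $w$ to the solution of the linear system on $[t_k,t_{k+1}]$ with source $G-(w\cdot\nabla)w$ and the given initial value. By \eqref{lin1}, it preserves the ball $\|w\|_W\le2\Gamma_k^{-3p}$, and its Lipschitz constant there is at most $C\Gamma_k^{-2p}$. Its fixed point solves \eqref{weq}. By \eqref{lin2},
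\[
\|w(t_{k+1})\|_V\le\Gamma_k^{-4p-1}+C\Gamma_k^{-5p}\le\Gamma_k^{-4p-1/2}=\Gamma_{k+1}^{-4p}.
\]
So \eqref{ind} propagates. Every state at time $t_0$ with $V$ norm at most $\Gamma_0^{-4p}$ therefore launches a solution $u+w$ that is strong on compact subintervals of $[t_0,T)$ and tends to zero in $H$ as $t\to T$.

\emph{The initial interval.} Let $y$ be any Leray--Hopf solution with data satisfying \eqref{small}. On $(0,t_0)$ we have $h=0$, so the energy inequality gives $\int_0^{t_0}\|y\|_V^2\,dt\le C\delta^2$. There is an admissible time $s\in(0,t_0)$ with $\|y(s)\|_V\le C\delta T^{-1/2}$.

For small $\delta$, the classical small data theory \cite{S} gives a strong solution on $[s,t_0]$ starting from $y(s)$, with $V$ norm at most $C\delta(1+T^{-1/2})$. We choose $\delta$ so that this is at most $\Gamma_0^{-4p}$. The iteration extends this solution to $[s,T)$, and by weak--strong uniqueness it equals $y$. Thus $\|y(t)\|\to0$, and $y(\cdot,T)=0$ by weak continuity.
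\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
For each $j\ge1$, take the part of the preceding control that lies in $[t_0,T)$. Choose $\tau_0$ so small that this block has length at most one and $L^q_tL^2_x$ norm at most $2^{-j}\min\{\varepsilon,1\}$. The same bound holds in $L^1_tL^2_x$. The block sends to zero every state with $V$ norm at most some $\delta_j>0$.

We place these blocks one after another. Before the $j$th block we insert an interval of length $l_j\geq1$ on which $h=0$. Let $T_j$ be the end of the $j$th block.

If $\|y_0\|\le j$, the energy inequality gives $\int_0^\infty\|y\|_V^2\,dt\le\frac12(j+1)^2$. The interval before the $j$th block therefore contains an admissible time $s$ with $\|y(s)\|_V\le(j+1)l_j^{-1/2}$. The $V$ norm of a small unforced strong solution does not increase. So, if $l_j$ is large enough, $y$ enters the block with norm at most $\delta_j$, and $\|y(t)\|\to0$ as $t\uparrow T_j$.

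Letting admissible times increase to $T_j$ in the energy inequality, we see that $y=0$ from $T_j$ until the next block. By weak--strong uniqueness and induction on the blocks, $y$ equals the reference field $u$ on $[T_j,\infty)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}]
By Lemma \ref{Lback}, it suffices to show that the Leray--Hopf solutions in question are unique and belong to $L^2(0,T;L^\infty)$.

i) Uniqueness is classical. For $z_0\in H$, let $z_j$ be its spectral component in $\{4^j\le A<4^{j+1}\}$. Agmon's inequality gives $\|e^{-tA}z_j\|_{L^\infty}\le C2^je^{-4^jt}\|z_j\|$. Hence
\[
\int_0^\infty\|e^{-tA}z_0\|^2_{L^\infty}\,dt\le C\sum_{j,k}2^{-|j-k|}\|z_j\|\,\|z_k\|\le C\|z_0\|^2 .
\]
By Minkowski's inequality, the Stokes solution with initial value in $H$ and source in $L^1_tL^2_x$ belongs to $L^2_tL^\infty_x$, with the corresponding estimate.

Let $y$ be the Leray--Hopf solution. We have
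\[
\|(z\cdot\nabla)y\|_{L^1_tL^2_x}\le\|z\|_{L^2_tL^\infty_x}\|y\|_{L^2_tV}.
\]
So we can solve $z_t+Az=P(h1_\omega-(z\cdot\nabla)y)$, $z(0)=y_0$, in $L^2_tL^\infty_x$, by contraction on finitely many intervals where $\|y\|_{L^2_tV}$ is small. The solution has finite energy. Ladyzhenskaya's inequality and Gronwall's lemma show that this linear equation has only one finite energy solution. Hence $z=y$.

ii) The norm of $e^{-tA}$ is at most $Ct^{-1/2}$ from $H$ to $V$, and at most $Ct^{-3/4}$ from $H$ to $L^\infty$. Put $\mathcal X=L^2(0,T;L^\infty)\cap L^4(0,T;V)$. By the Hardy--Littlewood--Sobolev inequality in time, the Stokes solution $z$ with initial value $y_0$ and source $G$ satisfies
\[
\|z\|_{\mathcal X}\le C\big(\|y_0\|_V+\|G\|_{L^{4/3}_tL^2_x}\big),
\]
with $C$ independent of $T$. Moreover $\|(z\cdot\nabla)z'\|_{L^{4/3}_tL^2_x}\le\|z\|_{\mathcal X}\|z'\|_{\mathcal X}$. For small $\varepsilon_0$, a contraction argument gives a solution in $\mathcal X$. By weak--strong uniqueness, it is the only Leray--Hopf solution.
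\end{proof}

\section{\normalsize Conclusion and open problems}

In dimension three, a leader whose force is only required to lie in $L^q_tL^2_x$, $q<4/3$, can stop all small flows exactly. It needs no measurement, and it succeeds against all small, rapidly decaying actions of the other players. In particular, backward uniqueness fails for Leray--Hopf solutions with such forces. Taking $y_0$ small in $V$, it fails even among solutions that are strong before time $T$ and continuous in $H$ up to $T$. We have not addressed the following questions.
\begin{itemize}
\item Theorem \ref{T1} treats small data in any time, and Theorem \ref{T2} treats large data in large time. Can a large universal leader treat large data in small time?
\item Can the state of rest be replaced by an arbitrary smooth trajectory? Proposition \ref{Plin} uses the spectral decomposition of the Stokes operator.
\item Does Theorem \ref{T3} ii) hold without smallness? This includes the question of backward uniqueness for unforced Leray--Hopf solutions.
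\item Is there a universal leader that acts in one fixed direction, or on a part of the boundary?
\end{itemize}

\section{\normalsize Appendix: some technical results}

Recall that $Z\sigma$ and $Z_\Omega\sigma$ solve \eqref{Zdef} in $\R^3$ and in $\Omega$, respectively.

\begin{lema}\label{Lstokes}
Let $\sigma\in L^2$ be symmetric and supported in $\overline\omega\times[0,1]$.
\begin{itemize}
\item[i)] For $0\le t\le1$,
\[
\|(Z_\Omega\sigma-Z\sigma)(t)\|_{L^\infty(\omega)}\le C\|\sigma\|_{L^1(\omega\times(0,t))}.
\]
\item[ii)] Fix $c>0$, and let $\eta$ be small. Suppose that $\sigma$ is supported in $B(X,C_*\eta^{10})\times[0,t]$, with $t\le\eta^{10}$. If $|X'-X|\ge c\eta$ and $|x-X'|\le C_*\eta^{10}$, then
\[
\Big|Z\sigma(x,t)-\sF(X'-X)\iint\sigma\Big|\le C\eta^5\|\sigma\|_{L^1}.
\]
\end{itemize}
\end{lema}

\begin{proof}
Let $G_t$ be the heat kernel. The operator $e^{t\Delta}P$ has kernel $G_tI+\nabla^2(E*G_t)$, and
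\[
(E*G_t)(x)=E(x)\operatorname{erf}\big(|x|/(2\sqrt t)\big).
\]
Hence $Z\sigma(t)=\int_0^t\sF_{t-s}*\sigma(s)\,ds$, where $\sF_t(x)$ is smooth on $\{x\ne0,\ t\ge0\}$ and $\sF_0=\sF$.

For $|x|\ge c\eta/2$ and $t\le\eta^{10}$, Gaussian decay gives $|\sF_t(x)-\sF(x)|\le C\eta^5$. In the same region, $|\nabla\sF(x)|\le C\eta^{-5}$. This proves ii).

For i), put $m=\|\sigma\|_{L^1(\omega\times(0,t))}$. By the formula above, the trace of $Z\sigma$ on $\partial\Omega$ is bounded by $Cm$ in $W^{1,1}(0,t;C^2(\partial\Omega))$. It vanishes at time zero and has zero flux. It therefore has a divergence free lifting $\tilde z$, with $\tilde z(0)=0$, bounded by $Cm$ in $W^{1,1}(0,t;H^1(\Omega))$.

Let $z=Z_\Omega\sigma-Z\sigma$. Then $z+\tilde z$ solves the no--slip Stokes system with source $\tilde z_t-\Delta\tilde z$. The energy estimate gives $\sup_{s\le t}\|z(s)\|_{L^2(\Omega)}\le Cm$.

Extended by zero to negative times, $\nabla\times z$ solves the homogeneous heat equation in $\Omega$. Interior estimates bound it, together with its space derivatives, by $Cm$ on compact subsets of $\Omega$. Finally $-\Delta z=\nabla\times(\nabla\times z)$, and interior elliptic estimates give i).
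\end{proof}

The last lemma is the Dirichlet quotient argument of Bardos and Tartar \cite{BT}.

\begin{lema}\label{Lback}
Let $N\in\{2,3\}$, and let $y,\tilde y\in L^2(0,T;L^\infty(\Omega)^N)$ be Leray--Hopf solutions with the same force. If $y(0)\ne\tilde y(0)$, then $y(T)\ne\tilde y(T)$.
\end{lema}

\begin{proof}
Put $\zeta=A^{-1/2}(y-\tilde y)$ and $m=\|y\|_{L^\infty}+\|\tilde y\|_{L^\infty}\in L^2(0,T)$. Writing the convection terms in divergence form, we see that $\zeta\in L^2(0,T;D(A))\cap H^1(0,T;H)$ and
\[
\zeta_t+A\zeta=G,\qquad\|G\|\le m\|A^{1/2}\zeta\| .
\]
As long as $\zeta\ne0$, the quotient $\mathcal N=\|A^{1/2}\zeta\|^2/\|\zeta\|^2$ satisfies
\[
\mathcal N'=\frac{2\big(G-(A-\mathcal N)\zeta,\ (A-\mathcal N)\zeta\big)}{\|\zeta\|^2}\le\frac{m^2}2\,\mathcal N,\qquad(\log\|\zeta\|)'\ge-\mathcal N-m\mathcal N^{1/2}.
\]
The first inequality bounds $\mathcal N$. The second then bounds $\|\zeta\|$ from below, so $\zeta$ does not vanish on $[0,T]$.
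\end{proof}

\end{document}
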